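\documentclass{article}

\usepackage[a4paper,left=1.2in,right=1.3in,top=1.2in,bottom=1.2in]{geometry}
\usepackage[british]{babel}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tht}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\lk}{\underline{\kappa}}
\newcommand{\uk}{\bar{\kappa}}
\newcommand{\lJ}{\underline{J}}
\newcommand{\uJ}{\bar{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Upper and Lower Limits in Large Deviations\\
for Diffusions with a Strong Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the large deviations, for $\tht\to\infty$, of the endpoint
  $X_t$ of the diffusion $dX=\tht b(X)\,dt+dB$.  The dimension is
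  arbitrary and $b$ is any $C^1$ vector field which points uniformly
  inwards near infinity.  We determine the upper exponential rate
  exactly, in terms of the quasi-potential and of local principal
  eigenvalues, and show that the large deviation principle holds for all
  starting points and times if and only if the upper and lower limits of
  these eigenvalues agree.  This gives explicit rate functions for all
  such gradient drifts, with no condition on the critical points, and for
  smooth drifts with hyperbolic chain recurrent set.  For a family of
  analytic drifts with a non-uniformly hyperbolic invariant torus, we show
  that the principle holds precisely when the frequency is not
  exponentially Liouville.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Exponential Tauberian theorems turn the decay rate of a Laplace transform
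into the decay rate of a probability.  \citet{Voss09} proves such a theorem
for upper and lower limits separately.  The application which calls for it
is the large deviation principle (LDP), with speed $\tht\to\infty$, for the
endpoint $X_t$ of
\begin{equation*}
  dX=\tht b(X)\,dt+dB,\qquad X_0=x.
\end{equation*}
This problem is solved in \citet{Voss08} for one-dimensional drifts with a
single, simple zero.  Here we treat every dimension and make no assumption
on the recurrent dynamics of~$b$.

The state space is $M=\T^k\times\R^{d-k}$, where $\T=\R/\mathbb{Z}$ and
$0\leq k\leq d$, with points $x=(\theta,w)$.  We call $b$ \emph{confining}
if there are $c,R_0>0$ such that $\langle b(x),(0,w)\rangle\leq-c|w|$ for
$|w|\geq R_0$.  For $k=d$ this is no condition.  With $\eps=\tht^{-1/2}$,
the process $Y_s=X_{s/\tht}$ solves
\begin{equation}\label{E:Y}
  dY=b(Y)\,ds+\eps\,dW
\end{equation}
for a Brownian motion~$W$.  Thus we are looking at a small random
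perturbation of the flow $\varphi_s$ of~$b$, at the large time $t/\eps^2$.

Two costs compete on this time scale.  The cost of moving is the
quasi-potential of \citet{FW12},
\begin{equation*}
  V(x,y)=\inf\bigl\{I(\gamma)\bigm| T>0,\ \gamma_0=x,\ \gamma_T=y\bigr\},
  \qquad I(\gamma)=\frac12\int_0^T|\dot\gamma-b(\gamma)|^2\,ds.
\end{equation*}
It is locally Lipschitz and satisfies the triangle inequality, and for
confining $b$ the sublevel sets of $V(x,\cdot)$ are compact.  Let
$\rho(x,y)=V(x,y)+V(y,x)$.  The open sets $U_r(z)=\{\rho(z,\cdot)<r\}$ form
a neighbourhood base of the compact \emph{class} $[z]=\{\rho(z,\cdot)=0\}$.
Each $\omega$-limit set of the flow lies in a single class.

The cost of waiting in a bounded open set $U$, with exit time $\tau_U$, is
\begin{equation*}
  \kappa_\eps(U)=-\lim_{s\to\infty}\frac1s\log\sup_x P_x(\tau_U>s).
\end{equation*}
This is decreasing in~$U$, and for a smooth domain it is the principal
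Dirichlet eigenvalue of $-\frac{\eps^2}{2}\Delta-b\cdot\nabla$.  We define
the lower and upper \emph{escape rates}
\begin{equation*}
  \lk(z)=\lim_{r\downarrow0}\liminf_{\eps\downarrow0}\kappa_\eps\bigl(U_r(z)\bigr),
  \qquad
  \uk(z)=\lim_{r\downarrow0}\limsup_{\eps\downarrow0}\kappa_\eps\bigl(U_r(z)\bigr).
\end{equation*}
They take values in $[0,\infty]$ and are constant on classes.  Finally, let
\begin{equation*}
  \lJ_t(x,y)=\inf_{z\in M}\bigl(V(x,z)+t\,\lk(z)+V(z,y)\bigr),
\end{equation*}
and define $\uJ_t$ in the same way, using~$\uk$.  Our main result is the
following.

\begin{theorem}\label{main}
  Let $b$ be a confining $C^1$ vector field on~$M$.  Let $x\in M$, $t>0$,
  and let $F\subseteq M$ be closed and $G\subseteq M$ be open.
  \begin{itemize}
  \item[a)] The upper limits satisfy
    \begin{align*}
      \limsup_{\tht\to\infty}\frac1\tht\log P_x(X_t\in F)
        &\leq-\inf_{y\in F}\lJ_t(x,y),\\
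      \limsup_{\tht\to\infty}\frac1\tht\log P_x(X_t\in G)
        &\geq-\inf_{y\in G}\lJ_t(x,y).
    \end{align*}
  \item[b)] The lower limit satisfies
    \begin{equation*}
      \liminf_{\tht\to\infty}\frac1\tht\log P_x(X_t\in G)
        \geq-\inf_{y\in G}\uJ_t(x,y).
    \end{equation*}
  \item[c)] $X_t$ satisfies an LDP with speed $\tht$ for all $x$ and $t$
    if and only if $\lk=\uk$ on~$M$.  The rate function is then
    $\lJ_t(x,\cdot)$, and it is continuous and good.
  \end{itemize}
\end{theorem}

Thus the cheapest way to reach $y$ is to move at once to some class, to wait
there, and to move to $y$ at the last moment.  As in the Tauberian theorem
of \citet{Voss09}, the upper limits are determined exactly, and for the
lower limits we obtain an inequality.

The difficulty is to show that the two costs add.  The classical estimates
lose a factor $\e^{o(\tht)}$ on each bounded time interval
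of~\eqref{E:Y}, whereas here even a constant factor per unit of time would
change the rate.  The usual remedy is to assume that the limit sets lie in
finitely many classes and to decompose the path into transitions between
them \citep[chapter~6]{FW12}.  In general, however, the path may creep
through a continuum of classes, moving and waiting at the same time.  We
separate the two costs by comparing \eqref{E:Y} with the same equation at a
higher noise level (lemma~\ref{compare}).

Apart from \citet{Voss08}, the closest earlier work is the following.
\citet{Ki90} finds the limit of the principal eigenvalue under
hyperbolicity assumptions.  \citet{LLZ24} treat a related eigenvalue problem
in the plane, and \citet{Zh26} shows that for drifts of low regularity the
eigenvalue can fail to converge in one dimension.  For gradient drifts with
non-degenerate critical points, \citet{PST12} and \citet{LSW17} derive
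$\Gamma$-limits of variational problems for transition paths on our time
scale, and the cost of waiting appears in the expansion of the
Donsker--Varadhan functional by \citet{DM17}.  \citet{BGL22} consider joint
small noise and long time limits at a larger speed, at which this cost is
not seen.

Theorem~\ref{main} does not by itself compute the escape rates.  Section~2
does this for gradient and for hyperbolic drifts, and so obtains explicit
LDPs.  The theorem is proved in section~3.  Section~4 shows that the
condition in part~c) cannot be dropped: for a family of quasi-periodic
drifts it is equivalent to an arithmetic condition on the frequency.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Gradient and Hyperbolic Drifts}

In this section we apply theorem~\ref{main} in two cases.  For an ergodic
measure $\mu$ of the flow, let $\lambda^+(\mu)$ be the sum of the positive
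Lyapunov exponents and $h(\mu)$ the entropy.  For a symmetric matrix $A$,
let $\tr^+A$ be the sum of the positive eigenvalues.

\begin{theorem}\label{explicit}
  Let $b$ be confining.  In both of the following cases $X_t$ satisfies the
  LDP for all $x$ and $t$, with rate function $J_t(x,\cdot)$.
  \begin{itemize}
  \item[a)] If $b=-\nabla\Phi$ with $\Phi\in C^2(M)$, then
    \begin{equation*}
      J_t(x,y)=\Phi(y)-\Phi(x)
        +\min_{z\colon b(z)=0}\bigl(d_b(x,z)+t\tr^+Db(z)+d_b(z,y)\bigr),
    \end{equation*}
    where $d_b(x,y)$ is the infimum of $\int|b(\gamma)|\,|\dot\gamma|\,ds$
    over all paths from $x$ to~$y$.
  \item[b)] If $b$ is smooth and its chain recurrent set is hyperbolic,
    with basic sets $\Gamma_1,\ldots,\Gamma_n$, then
    \begin{equation*}
      J_t(x,y)=\min_i\Bigl(V(x,\Gamma_i)
        +t\inf_\mu\bigl(\lambda^+(\mu)-h(\mu)\bigr)+V(\Gamma_i,y)\Bigr),
    \end{equation*}
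    where $\mu$ runs through the ergodic measures on~$\Gamma_i$.
  \end{itemize}
\end{theorem}

Part~a) allows any critical set, and it covers every confining $C^1$ drift
on the line.

We first collect some estimates which are used throughout.  Escape rates
only depend on $b$ in a bounded set, so we may assume here that $Db$ is
bounded and uniformly continuous.  Submultiplicativity gives
\begin{equation}\label{E:sub}
  \sup_xP_x(\tau_U>s)\geq\e^{-s\kappa_\eps(U)}\quad\mbox{for all $s>0$.}
\end{equation}
If $\bar U$ contains no forward orbit, then all orbits leave $\bar U$ within
a bounded time, and \eqref{E:sub} shows $\kappa_\eps(U)\to\infty$.  By
compactness, $\lk(z)<\infty$ therefore implies that $[z]$ contains a
non-empty compact invariant set.

Let $Y'$ start at $x$ and solve \eqref{E:Y} with an additional adapted drift
$u$, where $\int|u|^2\,ds\leq H\eps^2$.  Girsanov's theorem and H\"older's
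inequality give, for $p>1$ and any set $E$ of paths,
\begin{equation}\label{E:girsanov}
  P_x(Y\in E)\geq\e^{-pH/(2p-2)}P(Y'\in E)^p.
\end{equation}
Using this for $Y'_s=Y_s+(1-s)^+(x'-x)$, which starts at~$x'$, we get a
Harnack inequality of the type introduced by \citet{Wa97}: if $T\geq1$ and
$U'$ contains the $|x-x'|$-neighbourhood of~$U$, then
\begin{equation}\label{E:harnack}
  P_{x'}(\tau_{U'}>T,\,Y_T\in G)
  \geq\e^{-C_p|x-x'|^2/\eps^2}P_x(\tau_U>T,\,Y_T\in G)^p.
\end{equation}

For a matrix $D$ with singular values $\sigma_i$, let
$\Lambda(D)=\sum_i\log^+\sigma_i$.  The next lemma uses the covering argument
known from Gaussian small ball estimates \citep{KL93}.

\begin{lemma}\label{linear}
  Let $d\xi=A_s\xi\,ds+dW$ in $\R^d$, with $\xi_0=0$ and $A_s$
  deterministic and bounded.  Let $\Psi(s,s')$ be the propagator from time
  $s$ to time~$s'$.  For $0=s_0<\cdots<s_n$ put
  \begin{equation*}
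    Z_j=\sup_{s_{j-1}\leq s\leq s_j}\bigl|\xi_s-\Psi(s_{j-1},s)\xi_{s_{j-1}}\bigr|,
  \end{equation*}
  and let $R\geq1$ satisfy $P(Z_j\leq R)\geq1/2$ for all~$j$.  Then
  \begin{multline*}
    P\bigl(|\xi_{s_n}|\leq1,\mbox{ and }|\xi_{s_j}|\leq R,\ Z_j\leq R
      \mbox{ for all $j$}\bigr)\\
    \geq R^{-d}\exp\Bigl(-C_dn-\sum_{j=1}^n\Lambda\bigl(\Psi(s_{j-1},s_j)\bigr)\Bigr),
  \end{multline*}
  where $C_d$ only depends on~$d$.
\end{lemma}

\begin{proof}
  The $Z_j$ are independent, so all of them are at most $R$ with
  probability at least~$2^{-n}$.  Tile $\R^d$ by cubes of diameter~$R$.  If
  $Z_j\leq R$ and the cube of $\xi_{s_{j-1}}$ is given, there are at most
  $C\exp\Lambda(\Psi(s_{j-1},s_j))$ possibilities for the cube
  of~$\xi_{s_j}$.  The last cube is covered by $CR^d$ unit balls.  Hence
  there are a sequence of cubes and a unit ball such that, with at least
  the stated probability, the $\xi_{s_j}$ lie in these cubes, $\xi_{s_n}$
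  lies in the ball, and all $Z_j\leq R$.  This event says that a centred
  Gaussian element lies in a translate of a symmetric convex set.  By the
  inequality of \citet{An55}, its probability does not decrease when the
  cubes and the ball are centred at the origin.
\end{proof}

\begin{lemma}\label{track}
  If $\mu$ is ergodic with compact support and $z$ lies in the support,
  then $\uk(z)\leq\lambda^+(\mu)$.
\end{lemma}

\begin{proof}
  The support is an $\omega$-limit set and so lies in~$[z]$.  Fix
  $U=U_r(z)$, $p>1$ and $T=mn$ with positive integers $m,n$.  For $x$ in
  the support, take $A_s=Db(\varphi_sx)$ in lemma~\ref{linear}.
  Under~$P_x$ we have $\sup_{s\leq T}|(Y_s-\varphi_sx)/\eps-\xi_s|\to0$ in
  probability, uniformly in~$x$.  We use the lemma with $s_j=jm$ and with
  $R$ depending on $m$ but not on~$n$, and then~\eqref{E:harnack}.  For
  small $\eps$ and all $|x'-x|\leq2\eps$ this gives
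  \begin{equation*}
    \log P_{x'}\bigl(\tau_U>T,\,|Y_T-\varphi_Tx|\leq2\eps\bigr)
    \geq-C_{m,p}-p\sum_{j=0}^{n-1}
      \Bigl(C_d+\Lambda\bigl(D\varphi_m(\varphi_{jm}x)\bigr)\Bigr).
  \end{equation*}
  Iterating along the orbit of $x$ and integrating with respect to $\mu$,
  we find
  \begin{equation*}
    \limsup_{\eps\downarrow0}\kappa_\eps(U)
    \leq\frac{C_{m,p}}{mn}+\frac pm\Bigl(C_d+\int\Lambda(D\varphi_m)\,d\mu\Bigr).
  \end{equation*}
  Let $n\to\infty$, then $m\to\infty$ and $p\downarrow1$.  By Oseledets'
  theorem the right-hand side tends to~$\lambda^+(\mu)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{explicit}]
  a) Expanding the square in $I$ and optimising over the parametrisation
  gives $V(x,y)=d_b(x,y)+\Phi(y)-\Phi(x)$, so that $\rho=2d_b$.  If
  $b(z)\neq0$, then $[z]=\{z\}$ and $\lk(z)=\infty$.  If $b(z)=0$, then $b$
  vanishes on $[z]$, and lemma~\ref{track} for Dirac measures gives
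  $\uk(z)\leq\min_{[z]}\tr^+Db$.

  For the opposite bound we use that the generator is reversible: for
  smooth $U$, the number $2\kappa_\eps(U)$ is the infimum of
  \begin{equation*}
    \mathcal{E}(f)=\int\eps^2|\nabla f|^2+\bigl(\eps^{-2}|b|^2+\dv b\bigr)f^2\,dx
  \end{equation*}
  over $f\in C_c^\infty(U)$ with $\int f^2=1$.  Let $\sigma>0$.  Mollifying
  $-Db\,((Db)^2+\delta)^{-1/2}$ for small $\delta>0$, we find a smooth
  matrix field $N$ with $\|N\|\leq1$ and $-\tr(N\,Db)\geq\tr|Db|-\sigma$
  near~$[z]$.  Expanding $\int|\eps\nabla f-\eps^{-1}fNb|^2\geq0$ and
  integrating by parts gives
  \begin{equation*}
    \mathcal{E}(f)\geq\int\bigl(\dv b-\dv(Nb)\bigr)f^2\,dx
    \geq\int\bigl(2\tr^+Db-\sigma-C_N|b|\bigr)f^2\,dx.
  \end{equation*}
  Shrinking $U$ to $[z]$ and letting $\sigma\downarrow0$ shows
  $\lk(z)\geq\min_{[z]}\tr^+Db$.  Since $V(x,\cdot)$ and $V(\cdot,y)$ are
  constant on classes, the claim follows from theorem~\ref{main}.

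  b) Each $\Gamma_i$ is transitive and so lies in one class.  Paths of
  small action give pseudo-orbits, so this class is contained in the chain
  class~$\Gamma_i$.  The remaining classes contain no compact invariant set
  and have $\lk=\infty$.  By \citet{Ki90}, for a small smooth isolating
  neighbourhood $U$ of a hyperbolic basic set, $-\kappa_\eps(U)$ converges
  to the topological pressure $\sup_\mu(h(\mu)-\lambda^+(\mu))$ of that
  set.  Thus theorem~\ref{main} applies again.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Upper and Lower Limits}

In this section we prove theorem~\ref{main}.  We write $P^\eps_x$ when the
noise level in~\eqref{E:Y} needs to be shown.

It is enough to consider bounded $b$ with bounded and uniformly continuous
derivative.  Indeed, let $\psi$ be smooth with $0\leq\psi'\leq1$, $\psi'=0$
on $[0,R_0]$ and $\psi'=1$ on $[R_0+1,\infty)$.  The function
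$f=\exp(c\psi(|w|)/\eps^2)$ satisfies
$(\frac{\eps^2}{2}\Delta+b\cdot\nabla)f\leq Cf$.  So $Y$ does not explode,
and it reaches $|w|=R$ before time $\tht t$ with probability at most
$\exp(-\tht(cR-C_{x,t}))$.  Any path which does so has action at least
$cR-C_x$.  We can therefore change $b$ on $\{|w|>R\}$, keeping it confining
with the same constants, and let $R\to\infty$ at the end.

The main step is the following comparison.  For it we lift $b$ to~$\R^d$.
Given $T$, we choose for all $x,y$ a path $\gamma^{xy}$ which has least
action among the paths from $x$ to $y$ of duration~$T$.

\begin{lemma}\label{compare}
  Let $K\geq2$, $\alpha=1-2/K^2$ and $T_0\geq1$.  There are $h,\eps_0>0$
  such that the following holds for $\eps<\eps_0$ and $T\in[T_0,2T_0]$.  If
  $Q$ and $Q'$ are cubes of side $h\eps$ with centres $x$ and~$y$, then
  \begin{equation*}
    \sup_{u\in Q}P^\eps_u(Y_T\in Q')
    \leq2K^d\,\e^{-\alpha I(\gamma^{xy})/\eps^2}
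      \inf_{u\in Q}P^{K\eps}_u\Bigl(Y_T\in Q',\
        \sup_{s\leq T}|Y_s-\gamma^{xy}_s|\leq\sqrt\eps\Bigr).
  \end{equation*}
\end{lemma}

The point of the lemma is that the factor $2K^d$ does not depend on~$T_0$.

\begin{proof}
  Constants $C$ may depend on $b$, $K$ and $T_0$, but not on $h\leq1$,
  $\eps$, $x$ or~$y$.  Since $\alpha<1-K^{-2}$, there is $c_0>0$ with
  \begin{equation}\label{E:elem}
    \bigl((v-a)^+\bigr)^2-K^{-2}(v+a)^2\geq(\alpha+c_0)v^2-Ca^2
    \quad\mbox{for all $v,a\geq0$.}
  \end{equation}
  Let $\mathcal{Y}(u,f)$ be the solution of
  $\gamma_s=u+\int_0^sb(\gamma)+f_s$ on $[0,T]$.  By Gronwall's lemma,
  $\mathcal{Y}$ is Lipschitz for the uniform norm.  The quantity
  \begin{equation*}
    D(x,y)=\sqrt{2I(\gamma^{xy})}
      =\min\bigl\{\|\dot f\|_2\bigm|f_0=0,\ \mathcal{Y}_T(x,f)=y\bigr\}
  \end{equation*}
  is Lipschitz in $(x,y)$, as one sees by adding an affine function to the
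  path.  Also $|y-\varphi_Tx|\leq CD(x,y)$.  Put $v=D(x,y)/\eps$.

  First assume $v\leq R$, for an arbitrary fixed~$R$.  Since $Db$ is
  uniformly continuous,
  \begin{equation*}
    \mathcal{Y}_T(u,f)=\varphi_Tx+D\varphi_T(x)(u-x)+\mathcal{L}f
      +o\bigl(|u-x|+\|f\|_\infty\bigr)
  \end{equation*}
  uniformly in $x$ and~$T$, where
  $\mathcal{L}f=\int_0^TD\varphi_{T-s}(\varphi_sx)\,df_s$.  The covariance
  matrix $\Sigma$ of $\mathcal{L}W$ has eigenvalues in $[1/C,C]$, and the
  least value of $\|\dot f\|_2$ with $\mathcal{L}f=\xi$ is
  $|\Sigma^{-1/2}\xi|$.  Inserting the optimal $f$ of each of the two
  problems into the other one, and using that $D$ is Lipschitz, gives
  $v=|\Sigma^{-1/2}(y-\varphi_Tx)|/\eps+o(1)$.  For $k\in\{1,K\}$ and
  $u\in Q$ the expansion also gives, uniformly,
  \begin{equation*}
    P^{k\eps}_u(Y_T\in Q')=P(k\mathcal{L}W\in Q_u)+o(1),
  \end{equation*}
  where $Q_u=\bigl(Q'-\varphi_Tx-D\varphi_T(x)(u-x)\bigr)/\eps$.  This is a
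  cube of side~$h$ on which, for small $\eps$, $|\Sigma^{-1/2}\xi|$ differs
  from $v$ by at most~$Ch$.  Here $C$ does not depend on~$R$.  For fixed
  $h$ and $R$ the Gaussian probabilities are bounded away from zero, and
  $\sup|Y-\gamma^{xy}|\leq\sqrt\eps$ holds with probability $1-o(1)$.
  Comparing the two Gaussian densities, we see that the quotient of the
  supremum and the infimum in the lemma is at most
  \begin{equation*}
    \bigl(1+o(1)\bigr)K^d
      \exp\Bigl(-\frac{((v-Ch)^+)^2}{2}+\frac{(v+Ch)^2}{2K^2}\Bigr).
  \end{equation*}
  By~\eqref{E:elem} we can fix $h$, independently of~$R$, such that this is
  at most $2K^d\e^{-\alpha v^2/2}$ for small~$\eps$.

  Now we consider large~$v$.  Choose $C'$ with
  $P(\|W\|_\infty\leq C')\geq1/2$.  By the isoperimetric inequality of
  \citet{Bo75}, outside an event of probability $\e^{-a^2/2}$ the path $W$
  is within uniform distance $C'$ of some $f$ with $\|\dot f\|_2\leq a$.
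  In this case $Y_T\in Q'$ implies $v\leq a+C$.  So the supremum in the
  lemma is at most $\exp(-((v-C)^+)^2/2)$.

  For $u\in Q$, the path $\gamma^{xy}_s+(1-s/T)(u-x)$ equals
  $\mathcal{Y}(u,f)$ for some $f$ with $\|\dot f\|_2\leq(v+C)\eps$.  The
  event on the right-hand side of the lemma occurs if
  $\|W-f/(K\eps)\|_\infty\leq h/C$.  By the Cameron--Martin formula and
  symmetry, this has probability at least
  \begin{equation*}
    P\bigl(\|W\|_\infty\leq h/C\bigr)\exp\bigl(-(v+C)^2/(2K^2)\bigr).
  \end{equation*}
  By~\eqref{E:elem} the quotient is thus at most
  $C_h\e^{-(\alpha+c_0)v^2/2}$.  This proves the claim for $v>R$, if $R$ is
  large enough.  We fix such an $R$ and then choose $\eps_0$ by the first
  case.
\end{proof}

\begin{lemma}\label{prefactor}
  Let $U,U'$ be bounded and open with $\bar U\subseteq U'$.  There is a
  constant $C$ such that, for all small $\eps$ and all $s\geq0$,
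  \begin{equation*}
    \sup_xP^\eps_x(\tau_U>s)\leq\exp\bigl(C/\eps^2-s\kappa_\eps(U')\bigr).
  \end{equation*}
\end{lemma}

\begin{proof}
  Choose a smooth open set between $\bar U$ and $U'$, and consider one of
  its finitely many components, with principal eigenvalue
  $k\geq\kappa_\eps(U')$ and eigenfunction $\psi>0$.  Comparison with a
  ball of radius $\eps^2$ gives $k\leq C/\eps^2$.  In the variable
  $x/\eps^2$ the eigenvalue equation reads
  $\frac12\Delta\psi+b\cdot\nabla\psi+\eps^2k\psi=0$ and has bounded
  coefficients.  The elliptic Harnack inequality, along a chain of
  $O(\eps^{-2})$ balls of radius $\eps^2$, shows that the values of $\psi$
  at points of $\bar U$ differ by a factor of at most $\e^{C/\eps^2}$.  The
  claim follows because $\e^{ks}\psi(Y_s)$ is a martingale up to
  time~$\tau_U$.
\end{proof}

The factor $\e^{C/\eps^2}$ is as large as the effects we want to measure.
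It becomes harmless because we only use the lemma at the noise level~$K\eps$.

\begin{proof}[Proof of theorem~\ref{main}]
  \emph{The upper bound.}  Fix $K\geq2$ and $\sigma>0$, and choose $T_0$
  with $2K^d\leq\e^{\sigma T_0}$.  Write $\tht t=nT$ with
  $T\in[T_0,2T_0]$, and tile $\R^d$ by cubes of side~$h\eps$.  Consider the
  sequence of cubes visited by the lifted process at the times
  $0,T,\ldots,nT$.  To each such sequence belongs a path $\gamma$, obtained
  by joining consecutive centres by the chosen paths of least action.  Let
  $E_\gamma$ be the event that $Y$ visits these cubes and stays within
  distance $\sqrt\eps$ of~$\gamma$.  Lemma~\ref{compare} and the Markov
  property give
  \begin{equation}\label{E:split}
    P_x(X_t\in F)\leq\e^{\sigma t\tht}\sum_\gamma
      \e^{-\alpha\tht I(\gamma)}P_x^{K\eps}(E_\gamma).
  \end{equation}
  The events $E_\gamma$ are disjoint.  Projected to $M$, the paths in the
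  sum start within $O(\eps)$ of $x$ and end within $O(\eps)$ of~$F$.

  Fix $C_0,r>0$.  The paths with $I(\gamma)>C_0$ contribute at most
  $\e^{-\alpha C_0\tht}$ to the sum.  The others lie in a compact set,
  depending only on $x$ and~$C_0$.  We cover it by sets
  $U_{r/4}(z_1),\ldots,U_{r/4}(z_m)$ with centres in the set.  For such a
  path let $s_0=0$, and let $s_{j+1}$ be the first time $s>s_j$ with
  $\rho(\gamma_{s_j},\gamma_s)=r$.  If $j<l$ and $\gamma_{s_j}$,
  $\gamma_{s_l}$ lie in the same set of the cover, then the action on
  $[s_j,s_l]$ is at least
  \begin{equation*}
    V(\gamma_{s_j},\gamma_{s_{j+1}})+V(\gamma_{s_{j+1}},\gamma_{s_l})
    \geq r-V(\gamma_{s_l},\gamma_{s_j})\geq r/2.
  \end{equation*}
  Such a pair occurs among any $m+1$ consecutive indices.  So the $s_j$ cut
  $[0,\tht t]$ into at most $N=m(2C_0/r+1)+1$ intervals.

  Choose $i_j$ with $\gamma_{s_j}\in U_{r/4}(z_{i_j})$.  For small $\eps$
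  and every $j$ we have
  \begin{equation}\label{E:via}
    I(\gamma)\geq V(x,z_{i_j})+V(z_{i_j},F)-r,
  \end{equation}
  and on $E_\gamma$ the process stays in $U_{2r}(z_{i_j})$ during the
  $j$-th interval.  Shrink the intervals to have integer endpoints, and
  group the paths according to these endpoints and the indices~$i_j$.  The
  number of groups is polynomial in~$\tht$.  Let $a_i$ be the minimum of
  $C_0/t$ and $\liminf_{\eps\downarrow0}\kappa_\eps(U_{3r}(z_i))$.  By
  lemma~\ref{prefactor} and the Markov property, the events $E_\gamma$ of
  one group have total $P_x^{K\eps}$-probability at most
  \begin{equation*}
    \exp\bigl(NC_1\tht/K^2-\tht t\min_ja_{i_j}+o(\tht)\bigr).
  \end{equation*}
  Here $N$, $C_1$ and the $a_i$ do not depend on $K$ or~$\sigma$.  We insert
  this into~\eqref{E:split}, use~\eqref{E:via} for a minimising~$j$, and
  let $\sigma\downarrow0$ and $K\to\infty$.  The result is
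  \begin{equation*}
    \limsup_{\tht\to\infty}\frac1\tht\log P_x(X_t\in F)
    \leq-\min\Bigl(C_0,\ \min_i\bigl(V(x,z_i)+ta_i+V(z_i,F)\bigr)-r\Bigr).
  \end{equation*}
  Now let $r\downarrow0$ along a sequence for which the minimising point
  $z_i$ converges to some~$z$.  For every $r'>0$ we eventually have
  $U_{3r}(z_i)\subseteq U_{r'}(z)$, and so the lower limit of the
  corresponding $a_i$ is at least $\min(C_0/t,\lk(z))$.  The upper limit is
  therefore at most $-\min(C_0,\inf_F\lJ_t(x,\cdot))$.  Since $C_0$ was
  arbitrary, this proves the first inequality in~a).

  \smallbreak
  \emph{The lower bounds.}  Let $y\in G$, $z\in M$ and $U=U_r(z)$.  We show
  that, along every sequence $\eps\downarrow0$ with
  $\kappa_\eps(U)\leq a<\infty$,
  \begin{equation}\label{E:lower}
    \liminf\frac1\tht\log P_x(X_t\in G)\geq-\bigl(V(x,z)+ta+V(z,y)+8r\bigr).
  \end{equation}
  If $a>\lk(z)$ there is such a sequence, and if $a>\uk(z)$ every sequence
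  eventually has this property.  So \eqref{E:lower} gives both the second
  inequality in~a) and part~b).

  Since $\kappa_\eps(U)$ stays bounded, $\bar U$ contains the forward orbit
  of a point~$z'$.  There is then a time $T$ such that any
  $u,u'\in\bar U\cup\{x,y\}$ are joined by a path of duration exactly $T$
  and action at most $V(u,z)+V(z,u')+3r$.  To see this, go from $u$ to
  $z'$, follow the orbit for a long time $T'$, and go on to~$u'$.  By
  compactness the two connections can be chosen optimal up to $r/4$, with
  durations at most some $T_1$ which does not depend on~$T'$.  Slowing down
  the middle part, so that the total duration is $T=T'+2T_1$, costs only
  $O(T_1^2/T')$.

  By~\eqref{E:sub} there are $u_\eps\in U$ with
  $P_{u_\eps}(\tau_U>\tht t-2T)\geq\frac12\e^{-a\tht t}$.  Passing to a
  subsequence, we may assume $u_\eps\to u$.  For $\delta>0$ and $p>1$, the
  Markov property and~\eqref{E:harnack} give, for small $\eps$,
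  \begin{equation*}
    P_x(X_t\in G)\geq P_x(|Y_T-u|<\delta)\,
      \e^{-4C_p\delta^2\tht}\bigl(\tfrac12\e^{-a\tht t}\bigr)^p
      \inf_{u'\in\bar U}P_{u'}(Y_T\in G).
  \end{equation*}
  The first and the last factor concern the fixed time~$T$, and the
  Freidlin--Wentzell lower bound applies to them
  \citep[corollary~5.6.15]{DZ98}.  Letting $\delta\downarrow0$ and then
  $p\downarrow1$ gives~\eqref{E:lower}.

  \smallbreak
  \emph{Part c).}  If $\lk=\uk$, then a) and b) form an LDP.  The rate
  function is finite by lemma~\ref{track}, continuous because $V$ is, and
  good because it is at least $V(x,\cdot)$.

  Conversely, assume $\lk(z)<a<\uk(z)$.  There are $r>0$ and a sequence
  $\eps'\downarrow0$ with $\kappa_{\eps'}(U_{3r}(z))\geq a$.  We
  use~\eqref{E:split} with $\eps=\eps'/K$, $x=z$ and
  $F=\{\rho(z,\cdot)\leq r/4\}$.  For small $\eps$, the paths $\gamma$ which
  leave $U_r(z)$ have action at least $r/2$.  For the other paths,
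  $E_\gamma$ implies that $Y$ stays in $U_{2r}(z)$.  By
  lemma~\ref{prefactor},
  \begin{equation*}
    \liminf_{\tht\to\infty}\frac1\tht\log P_z(X_t\in F)
    \leq\sigma t-\min\bigl(\alpha r/2,\ ta-C/K^2\bigr).
  \end{equation*}
  Since $\sigma$ and $K$ are arbitrary, this lower limit is at most $-ta$
  for $t\leq r/(2a)$.  If an LDP held, its rate function at $z$ would thus
  be at least~$ta$.  But by a) it would be at most
  $\lJ_t(z,z)\leq t\lk(z)<ta$.
\end{proof}

The proof remains valid if the starting point is replaced by
$x_\tht\to x$.  It also applies to drifts which are not confining, such as
repelling ones, provided that $Db$ is bounded and uniformly continuous and
that all the sets $U_r(z)$ are bounded.  In that case it gives a) for
compact~$F$, and~b).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Quasi-Periodic Drifts}

In this section we decide the condition $\lk=\uk$ for a family of analytic
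drifts on $M=\T^2\times\R^2$.  Let $\omega$ be irrational, with continued
fraction denominators~$q_n$, and put
\begin{equation*}
  \nu=(1,\omega),\qquad\beta(\omega)=\limsup_{n\to\infty}\frac{\log q_{n+1}}{q_n}.
\end{equation*}
The frequencies with $\beta(\omega)>0$ are called exponentially Liouville.
They form a residual set of Lebesgue measure zero.

Let $A$ be a real analytic function on $\T^2$ with values in the
$2\times2$ matrices of trace zero.  Let $\Psi_s(\theta)$ be the fundamental
matrix of $\dot w=A(\theta+s\nu)w$, and let
$L=\lim s^{-1}\int\log\|\Psi_s\|\,d\theta$.  By unique ergodicity
\citep{Fu97} we have
\begin{equation}\label{E:furman}
  \sup_\theta\|\Psi_s(\theta)\|\leq\e^{L|s|+o(|s|)}.
\end{equation}
One calls $A$ uniformly hyperbolic if $\inf_\theta\|\Psi_s(\theta)\|$ grows
exponentially.  This fails if and only if, for some $\theta$, the linear
equation has a non-zero solution which is bounded on~$\R$
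\citep[see][]{DFLY16}.  We call $A$ \emph{non-uniformly hyperbolic} if $L>0$
but $A$ is not uniformly hyperbolic.  We consider the confining analytic
drift
\begin{equation}\label{E:qp}
  b(\theta,w)=\bigl(\nu,\ A(\theta)w+g(|w|^2)w\bigr),
  \qquad g(r)=a\,r(2-r),\quad a>\max\|A\|.
\end{equation}

\begin{theorem}\label{arithmetic}
  Let $b$ be given by~\eqref{E:qp}, and let $z$ lie on the invariant torus
  $\{w=0\}$.
  \begin{itemize}
  \item[a)] For every non-uniformly hyperbolic $A$ we have $\uk(z)=L$, and
    $X_t$ satisfies an LDP for all $x$ and $t$ if and only if
    $\beta(\omega)=0$.
  \item[b)] For the almost Mathieu example below, with $\lambda>1$, we have
    \begin{equation*}
      \uk(z)=\log\lambda\quad\mbox{and}\quad
      \lk(z)=\max\bigl(\log\lambda-\beta(2\omega),\,0\bigr).
    \end{equation*}
  \end{itemize}
\end{theorem}

Since $\beta$ takes all values in $[0,\infty]$, part~b) shows that every
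pair $0\leq\lk(z)<\uk(z)<\infty$ occurs.  A competition between $\log\lambda$
and $\beta$ is also known to decide the spectral type of the almost Mathieu
operator \citep{AYZ17}.

\medskip
\noindent\textbf{Example.}  Let
\begin{equation*}
  S(x)=\begin{pmatrix}2\lambda\sin2\pi x&-1\\1&0\end{pmatrix},\qquad
  S_n(x)=S\bigl(x+(n-1)\omega\bigr)\cdots S(x).
\end{equation*}
We construct an analytic $A$ for which $\Psi_n(0,x)$ and $S_n(x)$ agree up
to bounded factors.  For $0\leq s\leq1$ let
\begin{equation*}
  H_0(s,x)=\begin{pmatrix}1&2s\lambda\sin2\pi x\\0&1\end{pmatrix}
  \begin{pmatrix}\cos(\pi s/2)&-\sin(\pi s/2)\\
    \sin(\pi s/2)&\cos(\pi s/2)\end{pmatrix},
\end{equation*}
and extend this to $s\in\R$ by $H_0(s+1,x)=H_0(s,x+\omega)S(x)$.  It grows
at most exponentially in~$s$, locally uniformly for complex~$x$.  Its
convolution in $s$ with a narrow Gaussian density is therefore analytic,
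satisfies the same relation, and has positive determinant for real
arguments.  Dividing by the square root of the determinant gives a
function~$H$.  Then $A(s,x+s\omega)=\partial_sH(s,x)H(s,x)^{-1}$ is well
defined on~$\T^2$, and
\begin{equation*}
  \Psi_n(0,x)=H(0,x+n\omega)\,S_n(x)\,H(0,x)^{-1}.
\end{equation*}
A direct calculation gives $S(x)S(0)S(-x)=-S(0)$ and $S(1/2+x)=S(-x)$.  By
induction, the products of $S$ over orbit pieces centred at $0$ or at $1/2$
equal $\pm S(0)$.  Hence
\begin{equation}\label{E:window}
  \sup_{s\geq0}\|\Psi_{2s}(\theta^*-s\nu)\|<\infty
  \quad\mbox{for }\theta^*\in\{(0,0),(0,1/2)\}.
\end{equation}
So $A$ is not uniformly hyperbolic.  By \citet{Jo86} this means that $0$
lies in the spectrum of the almost Mathieu operator, and on the spectrum the
Lyapunov exponent equals $\log\lambda$ for all irrational $\omega$ and
$\lambda>1$ \citep{BJ02}.  Thus $L=\log\lambda$.

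\begin{proof}[Proof of theorem~\ref{arithmetic}]
  We treat both parts together, with $\varpi=\omega$ in case~a) and
  $\varpi=2\omega$ in case~b).  From now on $q_n$ are the denominators
  of~$\varpi$.  We write $Y=(\Theta,w)$ and $W=(W',W'')$, so that
  $\Theta_s=\theta+s\nu+\eps W'_s$.  The torus is minimal, so it lies
  in~$[z]$.  Near $|w|=1$ the drift points strictly outwards, so $[z]$ lies
  in $D=\{|w|<1\}$.  Lemma~\ref{track}, for Lebesgue measure on the torus,
  gives $\uk(z)\leq L$.

  \smallbreak
  \emph{Step 1: the other classes.}  Let $z'\notin[z]$ with
  $\lk(z')<\infty$.  We show $\uk(z')=0$.  The class $[z']$ contains a
  compact invariant set~$\Gamma\neq\emptyset$.  This set misses the torus
  $\{w=0\}$ and projects onto~$\T^2$.  Ergodic measures on $\Gamma$ project
  to Lebesgue measure, so by Oseledets' theorem they give
  $\langle Aw,w\rangle/|w|^2$ the mean $L$ or~$-L$.  If the mean were always
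  $-L$, then $|\Psi_s(\theta)w|$ would decay exponentially, uniformly
  on~$\Gamma$.  Since $\det\Psi_s=1$, $A$ would be uniformly hyperbolic.
  So some ergodic $\mu$ gives the mean~$L$.

  Because $\log|w|$ is bounded on $\Gamma$, we get $\int g\,d\mu=-L$.  The
  set $\{|w|>1\}$ is forward invariant and $g\geq0$ on its complement, so
  it carries~$\mu$.  In the coordinates $(\theta,\arg w,\log|w|)$ the
  linearised flow is triangular, with exponents $0$, $0$, $-2L$ and
  $\int2|w|^2g'(|w|^2)\,d\mu<0$.  Lemma~\ref{track} gives $\uk(z')=0$.  By
  theorem~\ref{main}, the LDP therefore holds for all $x$ and $t$ if and
  only if $\lk(z)=\uk(z)$.

  \smallbreak
  \emph{Step 2: surviving one block.}  We condition on the path $\Theta$
  and write $\tilde\Psi(s,s')$ for the propagator of $A(\Theta_s)$.  For
  $s_1\geq s_0+1$ and any value of $w_{s_0}$ we claim
  \begin{equation}\label{E:block}
    P\bigl(|w_s|<1\mbox{ on }[s_0,s_1]\bigm|\Theta,w_{s_0}\bigr)
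    \leq\frac{C}{\eps\,\|\tilde\Psi(s_0,s_1)\|}.
  \end{equation}
  Let $v_s=\tilde\Psi(s,s_1)^{\mathsf T}v$, where the unit vector $v$ is
  chosen such that $|v_{s_0}|=\|\tilde\Psi(s_0,s_1)\|$.  The process
  $y_s=\langle v_s,w_s\rangle$ solves
  $dy=g(|w|^2)y\,ds+\eps\langle v_s,dW''\rangle$.  Let $f(s,y)$ be the
  probability that a normal variable with mean $y$ and variance
  $\eps^2\int_s^{s_1}|v_u|^2\,du$ lies in $(-1,1)$.  We have
  $y\,\partial_yf\leq0$, and $g\geq0$ in~$D$.  So, by It\^o's formula,
  $f(s,y_s)$ is a supermartingale until $Y$ leaves~$D$.  Since
  $|y_{s_1}|\leq|w_{s_1}|$, the probability in~\eqref{E:block} is at most
  $f(s_0,0)$.  On $[s_0,s_0+1]$ we have $|v_s|\geq|v_{s_0}|/C$, and
  \eqref{E:block} follows.

  Let $\eta=\log(1/\eps)$, fix $\delta\in(0,1/2]$, and define $q=q_n$ by
  $q_n\leq\eps^{\delta-1}<q_{n+1}$.  We will use a time horizon $T$
  comparable to~$q$ and blocks of a length $N$ comparable to~$\eta$.
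  Outside an event of probability $\e^{-(L+1)T}$ we have
  $\sup_{s\leq T}|W'_s|\leq CT$, and then
  $|\Theta_s-\theta-s\nu|\leq C\eps^\delta$ on $[0,T]$.  By Duhamel's
  formula and~\eqref{E:furman}, a perturbation of the phase by
  $O(\eps^\delta)$ changes the propagator over a block by at most
  $\eps^\delta\e^{LN+o(N)}$.  Call the block $[s,s+N]$ \emph{good} if
  $\|\Psi_N(\theta+s\nu)\|\geq\eps^{\delta/2}\e^{LN}$.  If, for every
  $\theta$, the interval $[0,T]$ contains $k$ non-overlapping good blocks,
  then \eqref{E:sub} and~\eqref{E:block} give
  \begin{equation}\label{E:good}
    \e^{-T\kappa_\eps(D)}\leq\e^{-(L+1)T}
      +\bigl(C\eps^{-1-\delta/2}\e^{-LN}\bigr)^k.
  \end{equation}

  \smallbreak
  \emph{Step 3: lower bounds for the escape rates.}  Consider a sequence
  $\eps\downarrow0$ along which $\eta/q\to\zeta\in[0,\infty]$.  The
  definition of $q$ gives $\zeta\leq\beta(\varpi)/(1-\delta)$.

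  Assume first $\zeta=0$.  Take $N=\lceil l\eta\rceil$ with $l$ large and
  fixed, and $T=q+N$.  For fixed $\theta_1$, the function
  $x\mapsto\log\|\Psi_N(\theta_1,x)\|$ has mean at least $LN$ by
  subadditivity, and is at most $LN+o(N)$.  So the set where
  $\|\Psi_N\|<2\eps^{\delta/2}\e^{LN}$ has measure~$o(1)$.  The sum of the
  squared entries of $\Psi_N$ is holomorphic and bounded by $\e^{CN}$ in a
  fixed strip.  It is therefore within distance~$1$ of a real trigonometric
  polynomial of degree~$O(N)$.  Consider the set where this polynomial is
  less than $3\eps^{\delta}\e^{2LN}$.  It contains all $x$ with
  $\|\Psi_N\|<\eps^{\delta/2}\e^{LN}$, and it consists of $O(N)$ intervals
  of total length $o(1)$, uniformly in~$\theta_1$.

  By the Denjoy--Koksma inequality, an interval of length $r$ contains at
  most $2qr+2$ of the points $\theta_2+j\omega$, $0\leq j<q$.  Since
  $N=o(q)$, all but $o(q)$ of the blocks $[j,j+N]$, $0\leq j<q$, are good.
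  Taking $j$ in a suitable residue class modulo $N$, we get
  $k\geq(1-o(1))q/N$.  Now \eqref{E:good} gives
  $\liminf\kappa_\eps(D)\geq L-2/l$, and thus
  $\liminf\kappa_\eps(D)\geq L$.  If $\beta(\varpi)=0$ this covers all
  sequences, so $\lk(z)=L$.  For any $\varpi$ it covers $\eps=q_n^{-2}$
  with $\delta=1/2$, so $\uk(z)=L$.

  Now assume $0<\zeta<\infty$, in case~b).  We use an interpolation
  argument of the kind known from \citet{Ji99}.  Take $N=q-1$ and
  $T=(l+1)q+1$, and let $m/q$ be the convergent of~$2\omega$.  The upper
  left entry $f(x)$ of $S_{q-1}(x)$ is a trigonometric polynomial with
  frequencies $q-1,q-3,\ldots,-(q-1)$, and its top coefficient has
  modulus~$\lambda^{q-1}$.  Since $m$ and $q$ are coprime, the average of
  $f(x')\e^{-2\pi i(q-1)x'}$ over the points $x'=x+jm/(2q)$, $0\leq j<q$,
  equals this coefficient.  Also $|f|$ has period~$1/2$.  So for every $x$
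  there is a residue class of $j$ modulo $q$ on which
  $|f(x+jm/(2q))|\geq\lambda^{q-1}$.

  We apply this to the first point $(0,x)$ at which the orbit of $\theta$
  meets $\{\theta_1=0\}$.  For $0\leq j\leq lq$ we have
  $|j\omega-jm/(2q)|\leq l/q_{n+1}\leq l\eps^\delta$.  The perturbation
  bound of step~2 and $L=\log\lambda$ then give $k=l$ non-overlapping good
  blocks.  From~\eqref{E:good}, letting $l\to\infty$, we get
  $\liminf\kappa_\eps(D)\geq L-(1+\delta/2)\zeta$.  Since $\delta$ was
  arbitrary, $\lk(z)\geq L-\beta(2\omega)$.  (If $\beta(2\omega)=\infty$,
  there is nothing to prove.)

  \smallbreak
  \emph{Step 4: upper bounds for $\lk(z)$.}  Put $\iota=1$ in case~a) and
  $\iota=0$ in case~b).  It remains to show
  \begin{equation}\label{E:gain}
    \lk(z)\leq L-(1-\iota/2)\zeta
    \quad\mbox{whenever }0<\zeta<\min\bigl(L,\beta(\varpi)\bigr).
  \end{equation}
  In case~a), choose $\theta^*$ for which there is a bounded non-zero
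  solution, and call it \emph{resonant}.  In case~b) we use this name for
  the two points in~\eqref{E:window}.  The propagator
  $\Psi(s,s')=\Psi_{s'}(\theta^*)\Psi_s(\theta^*)^{-1}$ at a resonant point
  satisfies
  \begin{equation}\label{E:res}
    \sup_{|s|,|s'|\leq\ell}\|\Psi(s,s')\|\leq\e^{L\ell+o(\ell)},\qquad
    \|\Psi(-\ell,\ell)\|\leq\e^{\iota L\ell+o(\ell)}.
  \end{equation}
  In case~b) this follows from \eqref{E:furman} and~\eqref{E:window}.  In
  case~a) take a fundamental matrix of determinant~$1$ whose first column
  is the bounded solution.  Cramer's rule then gives
  $\|\Psi(s,s')\|\leq C(\|\Psi_s\|+\|\Psi_{s'}\|)$.

  There are infinitely many $q$ such that $q\varpi$ is within
  $\eps=\e^{-\zeta q}$ of an integer, and we work along these.  Fix
  $\sigma\in(0,1/2)$ and an even integer~$l$, and let
  $\ell=(1-2\sigma)\zeta q/(2L)<q/2$.  There are resonant points
  $\theta^*_0,\ldots,\theta^*_l=\theta^*_0$ such that $\theta^*_{j+1}$ is
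  within $\eps$ of $\theta^*_j+q\nu$.  Define a reference path by
  $\bar\theta_{jq+s}=\theta_j^*+(s-\ell)\nu$ for $0\leq s<q$, $0\leq j<l$.

  We apply lemma~\ref{linear} to $d\xi=A(\bar\theta_s)\xi\,ds+dW''$.  Each
  period of length $q$ is cut into its first $2\ell$ units of time and a
  bounded number of pieces of length at most~$\ell$.  On each piece all
  propagators are bounded by $\e^{L\ell+o(q)}$, so integration by parts
  shows that we can take $R=\e^{L\ell+o(q)}$.  On the event of the lemma we
  then have $\sup|\xi|\leq\e^{2L\ell+o(q)}\leq\eps^{\sigma-1}$.  The
  independent event $|W'_{lq}|\leq1$ has probability $\e^{-o(q)}$, and
  $\sup_{s\leq lq}|W_s|>q^2$ has probability at most $C\e^{-q^3/C}$.  Hence,
  by \eqref{E:furman} and~\eqref{E:res}, the event
  \begin{equation*}
    E=\Bigl\{\sup_{s\leq lq}|\xi_s|\leq\eps^{\sigma-1},\
      \sup_{s\leq lq}|W_s|\leq q^2,\ |\xi_{lq}|\leq1,\ |W'_{lq}|\leq1\Bigr\}
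  \end{equation*}
  satisfies $\log P(E)\geq-2L\ell-lL\bigl(q-(2-\iota)\ell\bigr)-o(q)$.

  To pass to the non-linear equation, put
  $\Theta_s=\bar\theta_0+s\nu+\eps W'_s$ and
  \begin{equation*}
    w=\eps\chi\,(\xi-W'')+\eps W'',\qquad
    \dot\chi=g(|w|^2)\chi,\quad\chi_0=1.
  \end{equation*}
  Since $\xi-W''$ has derivative $A(\bar\theta)\xi$, we find
  $dw=\bigl((A(\Theta)+g)w+u\bigr)\,ds+\eps\,dW''$, where $g=g(|w|^2)$ and
  \begin{equation*}
    u=\bigl(A(\bar\theta)-A(\Theta)\bigr)w
      +\eps\bigl((\chi-1)A(\bar\theta)-g\bigr)W''.
  \end{equation*}
  For large $q$, and as long as the first two bounds in $E$ hold, a
  continuity argument gives $|w|\leq3\eps^\sigma$ and
  $|\chi-1|\leq Cq\eps^{2\sigma}$.  We also have
  $|\Theta-\bar\theta|\leq(l+q^2)\eps$, and so $|u|\leq\eps/q$.  When one of
  the two bounds first fails, we continue $(\Theta,w)$ as a solution
  of~\eqref{E:Y}.  Then \eqref{E:girsanov} applies with $H=1$.

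  On $E$, the process $(\Theta,w)$ stays in $\{|w|\leq3\eps^\sigma\}$ up to
  time $lq$ and ends within $(l+4)\eps$ of its starting point
  $(\bar\theta_0,0)$.  Fix $r>0$ and $p>1$.  By \eqref{E:girsanov}
  and~\eqref{E:harnack}, the diffusion $Y$, started anywhere in this ball,
  stays in $U_r(z)$ and is back in the ball at time $lq$ with probability
  at least $P(E)^{p^2}/C_{l,p}$.  Iterating gives
  \begin{equation*}
    \kappa_\eps\bigl(U_r(z)\bigr)
    \leq p^2\Bigl(L-(1-\iota/2)(1-2\sigma)\zeta+\frac{\zeta}{l}\Bigr)+o(1).
  \end{equation*}
  Letting $l\to\infty$, $p\downarrow1$ and $\sigma\downarrow0$
  proves~\eqref{E:gain}.  In case~a) this shows $\lk(z)<L=\uk(z)$ when
  $\beta(\omega)>0$.  In case~b) it matches the bound from step~3.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
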